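\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[final]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\newcommand\Conf{\mathrm{Conf}}
\newcommand\R{\mathbb{R}}
\newcommand\PP{\mathbb{P}}
\newcommand\EE{\mathbb{E}}
\newcommand\F{{}_1F_1}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A short proof of the Palm hierarchy for determinantal point processes with the confluent hypergeometric kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bufetov proved that, for complex $s$ with $\re s>-1/2$, the determinantal point process with the confluent hypergeometric kernel $K^{(s)}$ has the process with the kernel $K^{(s+1)}$ as its reduced Palm measure at infinity. This note gives a direct proof for the same range of~$s$. Two contiguous relations for Kummer's function identify the new kernel with a Schur complement of the old one, and dominated convergence then gives the limit of the conditional measures. No finite particle systems and no operator theory are needed.
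\end{abstract}

\section{Introduction}

The Hua--Pickrell probability measures on infinite Hermitian matrices are invariant under the infinite-dimensional unitary group and depend on a complex parameter $s$, $\re s>-1/2$. Borodin and Olshanski~\cite{BO} described their ergodic decomposition by a determinantal point process $\PP^{(s)}$ on $\R\setminus\{0\}$. Bufetov~\cite{Buf-main} discovered that conditioning $\PP^{(s)}$ to have a particle at infinity, and then deleting that particle, produces $\PP^{(s+1)}$.

Our purpose is to give a short proof of Bufetov's theorem. Both arguments in~\cite{Buf-main}, one on the line and one on the circle, start from orthogonal polynomial ensembles and carry the Palm relation through a scaling limit. They rely on asymptotics of the polynomials, on a strengthened notion of convergence for integrable kernels, and on an analysis of Palm kernels of projections at degenerate points. These steps can be omitted if one works with the limit kernel from the start.

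The idea is as follows. In the variable $t=2/x$, the singular factor of the kernel can be moved into the reference measure. What remains is an entire kernel $L_s$ with $L_s(0,0)=1$, and two substitutions give
\begin{equation}\label{eq:intro}
	L_s(t,u)-L_s(t,0)L_s(0,u)=\mathrm{const}\cdot tu\,L_{s+1}(t,u).
\end{equation}
The left-hand side is the Palm kernel at $t=0$. The factor $\mathrm{const}\cdot tu$ on the right turns the reference measure for $s$ into the one for $s+1$. Apart from the Borodin--Olshanski description of $\PP^{(s)}$, which is needed to state the theorem, we quote only Hadamard's inequality and the Laplace functional criterion for weak convergence.

Rank one recurrences of this type have appeared before. For real $s$, the recurrence behind~\eqref{eq:intro} is found, in terms of Bessel functions, in the work of Qiu~\cite{Qiu}; see Section~\ref{sec:concl}. For the Bessel kernel, Bufetov~\cite{Buf-inf} derived such a recurrence from the three-term relation for Bessel functions; the corresponding Palm hierarchy is the subject of~\cite{Buf-Bessel}. Bufetov and Olshanski~\cite{BufOlsh} built the hierarchy for the gamma kernel on an explicit rank one recurrence, and we follow the same strategy. For complex $s$, Gorbunov~\cite{Gorbunov} diagonalized the confluent hypergeometric kernel, using a scaling limit of orthogonal polynomials on the circle, and recovered the hierarchical decomposition of its range found in~\cite{Buf-main}. The case $s=0$ of the theorem has an extension to the $\mathrm{Sine}_\beta$ processes, see Valk\'o and Vir\'ag~\cite{VV} and Qu and Valk\'o~\cite[Proposition~9]{QV}; the proof there also passes through finite ensembles.

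\section{Statement of the main result}

\subsection{Spaces of configurations and weak convergence}

Let $E$ be a locally compact separable metric space. We write $\Conf(E)$ for the space of locally finite subsets $X\subset E$, with the vague topology of counting measures, and $\#_I(X)$ for the number of particles of $X$ in a set $I$. A point process on $E$ is a Borel probability measure on $\Conf(E)$.

By a \emph{test function} we mean a continuous function $g\colon E\to(0,1]$ that equals $1$ outside a compact set. Its multiplicative functional is
\begin{equation}\label{eq:Psi}
	\Psi_g(X)=\prod_{t\in X}g(t)
	=\sum_{n=0}^\infty\frac1{n!}
	\sum_{\substack{t_1,\dots,t_n\in X\\ \text{distinct}}}\ \prod_{j=1}^n\bigl(g(t_j)-1\bigr).
\end{equation}
Point processes $\PP_k$ converge weakly to a point process $\PP$ if and only if $\EE_{\PP_k}\Psi_g\to\EE_\PP\Psi_g$ for every test function $g$. This is the Laplace functional criterion~\cite[Section~11.1]{DVJ}.

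\subsection{Determinantal point processes}

Let $\nu$ be a Radon measure on $E$ and let $L\colon E\times E\to\mathbb C$ be continuous. A point process $\PP$ is \emph{determinantal with kernel $L$ with respect to $\nu$} if its correlation functions are
\[
	\rho_n(t_1,\dots,t_n)=\det\bigl[L(t_j,t_k)\bigr]_{j,k=1}^n,\qquad n\ge1.
\]
This means that for every nonnegative Borel function $f$ on $E^n$ we have
\begin{equation}\label{eq:corr}
	\EE_\PP\sum_{\substack{t_1,\dots,t_n\in X\\ \text{distinct}}}f(t_1,\dots,t_n)
	=\int_{E^n}f\rho_n\,d\nu^{\otimes n}.
\end{equation}
For a real continuous function $\varphi$, taking factors out of the rows and columns of the determinant shows that the pairs
\begin{equation}\label{eq:gauge}
	\bigl(\varphi(t)L(t,u)\varphi(u),\ \nu\bigr)
	\qquad\text{and}\qquad
	\bigl(L(t,u),\ \varphi^2\nu\bigr)
\end{equation}
describe the same process.

\subsection{Palm measures}

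Let $\PP$ be a point process on $\R$ and put $I=[-\varepsilon,\varepsilon]$. As in~\cite{Buf-main}, we use Khinchin's definition: the \emph{reduced Palm measure of $\PP$ at $0$} is the weak limit, as $\varepsilon\to0$, of the distribution of $X\setminus I$ under $\PP(\,\cdot\mid\#_I\ge1)$.

Now let $\PP$ be a point process on $\R^*=\R\setminus\{0\}$ with $\EE_\PP\#_{\{|x|\ge1\}}<\infty$. We may regard it as a process on $\R^*\cup\{\infty\}$, where the two ends of the line meet at the single point $\infty$. Its \emph{reduced Palm measure at $\infty$} is defined in the same way, with $I=\{|x|\ge R\}\cup\{\infty\}$ and $R\to\infty$.

\subsection{Hua--Pickrell measures and the confluent hypergeometric kernel}

Let $\re s>-1/2$. The Hua--Pickrell measure with parameter $s$ is the distribution of the infinite Hermitian matrix whose $n\times n$ corner $h$ has, for each $n$, a density proportional to
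\[
	\det\bigl((1+ih)^{-n-s}\bigr)\det\bigl((1-ih)^{-n-\bar s}\bigr).
\]
Each of its ergodic components carries a configuration on $\R^*$, formed by the nonzero limits of the eigenvalues of $h/n$. The distribution of this configuration is denoted by $\PP^{(s)}$.

Write $(a)_n=a(a+1)\cdots(a+n-1)$ and
\[
	\F(a;c;z)=\sum_{n=0}^\infty\frac{(a)_n}{(c)_n}\frac{z^n}{n!}.
\]
By~\cite[Theorem~IV and Theorem~2.1, formula~(2.2)]{BO}, the process $\PP^{(s)}$ is determinantal with respect to the Lebesgue measure on $\R^*$, with the \emph{confluent hypergeometric kernel}
\begin{equation}\label{eq:K}
	K^{(s)}(x,y)=c_s\,\frac{P_s(x)Q_s(y)-Q_s(x)P_s(y)}{x-y},
\end{equation}
extended to the diagonal by continuity. Here
\begin{align*}
	P_s(x)&=\Bigl|\frac2x\Bigr|^{\re s}e^{-i/x+\frac\pi2\im s\,\sgn x}\;
	\F\Bigl(s;\,2\re s+1;\,\frac{2i}x\Bigr),\\
	Q_s(x)&=\frac2x\,\Bigl|\frac2x\Bigr|^{\re s}e^{-i/x+\frac\pi2\im s\,\sgn x}\;
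	\F\Bigl(s+1;\,2\re s+2;\,\frac{2i}x\Bigr),\\
	c_s&=\frac{|\Gamma(s+1)|^2}{2\pi\,\Gamma(2\re s+1)\,\Gamma(2\re s+2)}.
\end{align*}

\begin{theorem}[Bufetov~\cite{Buf-main}]\label{thm:main}
	Let $s\in\mathbb C$, $\re s>-1/2$. Then the reduced Palm measure of $\PP^{(s)}$ at $\infty$ exists and equals $\PP^{(s+1)}$.
\end{theorem}

\begin{remark*}
	We have taken the kernel from~\cite{BO}. Its transcription in the arXiv version of~\cite{Buf-main} contains two misprints: $s$ for $s+1$ as the first parameter of $\F$ in $Q_s$, and $\re s+2$ for $2\re s+2$ in $c_s$.
\end{remark*}

\section{The proof of Theorem~\ref{thm:main}}

We first move the point $\infty$ to the origin by the homeomorphism $t=2/x$ of $\R^*\cup\{\infty\}$ onto $\R$. Set
\begin{gather*}
	A_s(t)=e^{-it/2}\,\F(s;2\re s+1;it),\\
	B_s(t)=e^{-it/2}\,\F(s+1;2\re s+2;it),\\
	r_s(t)=|t|^{\re s}e^{\frac\pi2\im s\,\sgn t},\qquad
	d\nu_s(t)=c_s\,r_s(t)^2\,dt,
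\end{gather*}
and
\begin{equation}\label{eq:L}
	L_s(t,u)=\frac{tB_s(t)A_s(u)-uB_s(u)A_s(t)}{t-u}.
\end{equation}
The numerator is entire and vanishes for $t=u$, so $L_s$ is entire. The measure $\nu_s$ is a Radon measure on $\R$ because $2\re s>-1$.

Since $P_s(2/t)=r_s(t)A_s(t)$ and $Q_s(2/t)=t\,r_s(t)B_s(t)$, formula~\eqref{eq:K} reads
\begin{equation}\label{eq:K-L}
	K^{(s)}\Bigl(\frac2t,\frac2u\Bigr)=\frac{c_s}2\;t\,r_s(t)\;L_s(t,u)\;u\,r_s(u).
\end{equation}
Let $\widehat\PP^{(s)}$ be the image of $\PP^{(s)}$ under $x\mapsto2/x$. As $|dx|=2\,dt/t^2$, it follows from~\eqref{eq:K-L} and~\eqref{eq:gauge} that $\widehat\PP^{(s)}$ is determinantal with kernel $L_s$ with respect to $\nu_s$. In particular, the expected number of its particles in $[-2,2]$ is finite, so it is a point process on the whole line. We must show that its reduced Palm measure at $0$ is $\widehat\PP^{(s+1)}$.

\begin{proposition}\label{prop:rec}
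	For $\re s>-1/2$ we have $L_s(0,0)=1$ and
	\begin{equation}\label{eq:schur}
		L_s(t,u)-L_s(t,0)L_s(0,u)=\frac{c_{s+1}}{c_s}\,tu\,L_{s+1}(t,u).
	\end{equation}
\end{proposition}

\begin{proof}
	We use the two classical contiguous relations that generate Gauss's continued fraction for $\F$: for $a\in\mathbb C$, $c>0$ and $\delta\in\{0,1\}$,
	\begin{equation}\label{eq:contig}
		\F(a;c;z)-\F(a+\delta;c+1;z)=\frac{a-\delta c}{c(c+1)}\,z\,\F(a+1;c+2;z).
	\end{equation}
	To check them, note that both sides vanish at $z=0$ and that the coefficient of $z^{n+1}$ on the left is
	\[
		\frac{(a+1)_n}{(n+1)!\,(c)_{n+2}}\Bigl(a(c+n+1)-c\bigl(a+\delta(n+1)\bigr)\Bigr)
		=\frac{(a-\delta c)\,(a+1)_n}{n!\,(c)_{n+2}},
	\]
	the same as on the right.

	Put $b=2\re s+1$, so that $s-b=-(\bar s+1)$. Taking $z=it$ and $(a,c,\delta)=(s,b,1)$, then $(s+1,b+1,0)$, in~\eqref{eq:contig}, we obtain
	\begin{align}
		A_s(t)&=B_s(t)-i\alpha t\,A_{s+1}(t),
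		&\alpha&=\frac{\bar s+1}{b(b+1)},\label{eq:A}\\
		B_s(t)&=A_{s+1}(t)+i\beta t\,B_{s+1}(t),
		&\beta&=\frac{s+1}{(b+1)(b+2)}.\label{eq:B}
	\end{align}
	Now we argue as in the inductive step of the Christoffel--Darboux formula. Substituting~\eqref{eq:A} into~\eqref{eq:L} gives
	\[
		L_s(t,u)=B_s(t)B_s(u)-i\alpha\,tu\,\frac{B_s(t)A_{s+1}(u)-B_s(u)A_{s+1}(t)}{t-u}.
	\]
	By~\eqref{eq:B}, the last fraction equals $i\beta L_{s+1}(t,u)$. Hence
	\begin{equation}\label{eq:rec}
		L_s(t,u)=B_s(t)B_s(u)+\alpha\beta\,tu\,L_{s+1}(t,u)
	\end{equation}
	for $t\ne u$, and for all $t,u$ by continuity. Since $B_s(0)=1$, this identity yields $L_s(t,0)=B_s(t)$, $L_s(0,u)=B_s(u)$ and $L_s(0,0)=1$. Finally, $\Gamma(z+1)=z\Gamma(z)$ gives
	\[
		\frac{c_{s+1}}{c_s}=\frac{|s+1|^2}{b(b+1)^2(b+2)}=\alpha\beta.\qedhere
	\]
\end{proof}

The left-hand side of~\eqref{eq:schur} is the expression for the Palm kernel found by Shirai and Takahashi~\cite{ST}. We need it at one prescribed point, where the density of $\nu_s$ may vanish, jump or be infinite, so we prove the required statement directly.

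\begin{proposition}\label{prop:palm}
	Let $\nu$ be a Radon measure on $\R$ with $0\in\operatorname{supp}\nu$ and $\nu(\{0\})=0$. Let $L$ be a continuous kernel on $\R$ with $L(0,0)=1$. Suppose that $\PP$ and $\PP^0$ are determinantal with respect to $\nu$, with kernels $L$ and
	\[
		L^0(t,u)=L(t,u)-L(t,0)L(0,u)
	\]
	respectively. Then the reduced Palm measure of $\PP$ at $0$ exists and equals $\PP^0$.
\end{proposition}

\begin{proof}
	For $0<\varepsilon<1$ write $I=[-\varepsilon,\varepsilon]$, $N=\#_I$ and $m=\nu(I)$. Then $m>0$, and $m\to0$ as $\varepsilon\to0$. Fix a test function $g$ and a compact interval $J\supset[-1,1]$ outside which $g=1$. Let $C=\max_{J\times J}|L|$. By Hadamard's inequality, the correlation functions of $\PP$ satisfy $|\rho_n|\le C^nn^{n/2}$ on $J^n$.

	Apply~\eqref{eq:Psi} to $X\setminus I$, multiply by $N=\sum_{p\in X\cap I}1$, and use~\eqref{eq:corr}:
	\begin{multline}\label{eq:series}
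		\frac1m\,\EE_\PP\bigl[N\,\Psi_g(X\setminus I)\bigr]\\
		=\sum_{n=0}^\infty\frac1{n!}\int_{(J\setminus I)^n}
		\biggl(\frac1m\int_I\rho_{n+1}(p,t_1,\dots,t_n)\,d\nu(p)\biggr)
		\prod_{j=1}^n\bigl(g(t_j)-1\bigr)\,d\nu(t_j).
	\end{multline}
	The $n$-th integrand is bounded by $C^{n+1}(n+1)^{(n+1)/2}$ uniformly in $\varepsilon$, and
	\[
		\sum_{n=0}^\infty\frac{C^{n+1}(n+1)^{(n+1)/2}\,\nu(J)^n}{n!}<\infty.
	\]
	This justifies taking the expectation term by term, and allows us to let $\varepsilon\to0$ by dominated convergence. The indicator of $J\setminus I$ tends to $1$ at $\nu$-almost every point of $J$. By continuity, the average over $p$ tends to
	\[
		\rho_{n+1}(0,t_1,\dots,t_n)=\det\bigl[L^0(t_j,t_k)\bigr]_{j,k=1}^n,
	\]
	where the equality follows by subtracting $L(t_j,0)$ times the row of the point $0$ from the row of $t_j$, for each $j$. The limit of the series~\eqref{eq:series} is therefore the expansion of $\EE_{\PP^0}\Psi_g$ given by~\eqref{eq:Psi} and~\eqref{eq:corr}.

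	Next, $0\le N-\mathbf 1_{\{N\ge1\}}\le N(N-1)$, and
	\begin{equation}\label{eq:two}
		\EE_\PP N(N-1)=\int_{I^2}\rho_2\,d\nu^{\otimes2}\le2C^2m^2.
	\end{equation}
	Since $0\le\Psi_g\le1$, replacing $N$ by $\mathbf 1_{\{N\ge1\}}$ changes the left-hand side of~\eqref{eq:series} by at most $2C^2m$. Thus
	\begin{equation}\label{eq:limit}
		\lim_{\varepsilon\to0}\frac1m\,\EE_\PP\bigl[\mathbf 1_{\{N\ge1\}}\Psi_g(X\setminus I)\bigr]=\EE_{\PP^0}\Psi_g.
	\end{equation}
	For $g\equiv1$ this says that $\PP(N\ge1)/m\to1$. Dividing, we obtain
	\[
		\lim_{\varepsilon\to0}\EE_\PP\bigl[\Psi_g(X\setminus I)\bigm|N\ge1\bigr]=\EE_{\PP^0}\Psi_g
	\]
	for every test function $g$, which is the required weak convergence.
\end{proof}

We can now finish the proof of Theorem~\ref{thm:main}. Since $r_{s+1}(t)=|t|\,r_s(t)$, we have
\[
	d\nu_{s+1}(t)=\frac{c_{s+1}}{c_s}\,t^2\,d\nu_s(t).
\]
By~\eqref{eq:gauge}, the process $\widehat\PP^{(s+1)}$ is determinantal with respect to $\nu_s$ with the kernel $(c_{s+1}/c_s)\,tu\,L_{s+1}(t,u)$. By Proposition~\ref{prop:rec}, this kernel is $L_s^0$. Proposition~\ref{prop:palm} now shows that $\widehat\PP^{(s+1)}$ is the reduced Palm measure of $\widehat\PP^{(s)}$ at $0$. Returning to the variable $x=2/t$, with $R=2/\varepsilon$, we obtain the theorem.\qed

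\begin{remark*}
	The usual variants of the definition of the Palm measure lead to the same limit. By~\eqref{eq:series} and~\eqref{eq:limit} with $g\equiv1$, the two normalizations $\EE_\PP N$ and $\PP(N\ge1)$ are both asymptotic to $m$. By~\eqref{eq:two}, we have $\PP(N\ge2\mid N\ge1)\to0$, so it does not matter whether one deletes a single particle from $I$ or all of them.
\end{remark*}

\section{Concluding remarks: the recurrence in the original variable}\label{sec:concl}

Combining~\eqref{eq:rec} with~\eqref{eq:K-L}, we find that for every complex $s$ with $\re s>-1/2$ and all $x,y\in\R^*$,
\begin{equation}\label{eq:K-rec}
	K^{(s)}(x,y)=\frac{c_s}2\,Q_s(x)Q_s(y)+\sgn(xy)\,K^{(s+1)}(x,y).
\end{equation}
Each step of the Palm hierarchy thus removes one explicit rank one term from the kernel; the sign factor does not affect the process, by~\eqref{eq:gauge}.

For real $s$, the classical identity
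\[
	e^{-iz}\,\F(s+1;2s+2;2iz)=\Gamma(s+3/2)\,(2/z)^{s+1/2}J_{s+1/2}(z),\qquad z>0,
\]
and the duplication formula for $\Gamma$ turn the rank one term into
\[
	\sgn(xy)\,\frac{s+1/2}{\sqrt{|xy|}}\;
	J_{s+1/2}\Bigl(\frac1{|x|}\Bigr)J_{s+1/2}\Bigl(\frac1{|y|}\Bigr),
\]
and~\eqref{eq:K-rec} becomes the recurrence of Qiu~\cite{Qiu}.

It is also shown in~\cite{Buf-main} that $K^{(s)}$ induces an orthogonal projection, whose range splits into one-dimensional subspaces along the hierarchy; see~\cite{Gorbunov} for another approach. These additional statements are neither used nor reproved here.

\end{document}
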